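# Linearly Many Sources Create Exponentially Many Spurious Contrast Maxima under Real Gaussian Mixing

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When sources outnumber sensors, does every local maximum of a contrast still extract a source? We study real static mixtures of $P$ independent, identically distributed sources on $K$ sensors, with an i.i.d. Gaussian mixing matrix. For each even order $r\ge4$, there is a constant $C$ such that, if $CK\le P\le K^2$, the cumulant contrast of order $r$ has, with high probability, exponentially many local maxima in $K$. At these maxima, no source holds more than a fraction $20\log(P/K)/P$ of the signal power. This is true at every level of white Gaussian noise, and for the objective of random over-complete tensor decomposition. For symmetric sources with nonzero kurtosis and finite moments, it extends to smooth one-unit criteria whose fourth Hermite coefficient is nonzero. The linear order cannot be lowered: without noise, and for $K\le P\le(r-1-\varepsilon)K$, all local maxima of the cumulant contrast are asymptotically Wiener filters.

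KEY WORDS: Contrast criteria, Under-determined mixtures, Spurious maxima, Tensor decomposition, Second moment method

## 1. INTRODUCTION

This section presents the model, the question and earlier work. Section 2 gathers probabilistic tools. Section 3 lists the assumptions and treats mixtures with few extra sources. The main theorem is stated and proved in section 4, two computations being postponed to the appendix. Section 5 discusses what it means for algorithms.

Blind extraction usually proceeds by local ascent of a contrast. For the kurtosis, this is justified by a classical fact: in a noiseless invertible mixture, every local maximum delivers a source [6] [16]. In practice, however, the emitters received by an array may well outnumber its sensors.

### 1.1. Modeling

We consider the real static model
$$\mathbf y=\mathbf H\mathbf s+\mathbf n,$$
where $\mathbf H$ is $K\times P$, the sources $s_p$ are independent with unit variance, and $\mathbf n$ is an independent white Gaussian noise of variance $\sigma^2\ge0$. A filter $\mathbf w$ has output $x=\mathbf w^\top\mathbf y$ and global response $\mathbf z=\mathbf H^\top\mathbf w$. Put $\alpha=P/K$ and $\tau=P/(P+\sigma^2)$. For even $r\ge4$, define
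$$J_r(\mathbf w)=\frac{N(\mathbf w)}{D(\mathbf w)^{r/2}},\qquad N=\sum_p z_p^r,\qquad D=\tau|\mathbf z|^2+(1-\tau)P|\mathbf w|^2. \tag{1}$$
If the sources share a cumulant $\kappa_r\neq0$ of order $r$, the standardized cumulant of $x$ is $\kappa_r\tau^{r/2}J_r$. Maximizing its modulus thus amounts to maximizing $J_r$. We also allow the limit $\tau=0$, where $J_r$ is the usual objective for decomposing the tensor $\sum_p\mathbf h_p^{\otimes r}$ built on the columns of $\mathbf H$. Since $J_r$ is scale invariant, maxima are counted up to scale.

### 1.2. Noise and extraneous sources

When $P>K$, extraction is imperfect. Its quality can be measured by the share of the strongest source,
$$S(\mathbf w)=\max_p z_p^2/|\mathbf z|^2 .$$
One always has $S\ge1/P$. For a large Gaussian $\mathbf H$, the noiseless Wiener filter $(\mathbf H\mathbf H^\top)^{-1}\mathbf h_p$ reaches $S\approx K/P$.

Comon [5, section 1.2] asked whether all local maxima of a contrast are extracting filters in the presence of extraneous sources or non Gaussian noise. We show that, for i.i.d. Gaussian $\mathbf H$, the answer is negative as soon as $P/K$ exceeds a constant, and up to $P=K^2$. There are then exponentially many maxima with $S\le20\log\alpha/P$, that is, with a share close to the least possible (Theorem 5). For symmetric sources, replacing the kurtosis by another smooth criterion sensitive to order four does not help (Corollary 6).

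### 1.3. Bibliographical comments

Stationary points of blind criteria in noisy multiuser channels are studied in [15]. Spurious maxima caused by particular source distributions are reported in [18] [19]. They concern criteria other than the kurtosis, and are of a different nature from ours.

The closest results are positive ones. Ge and Ma [8] treat $J_4$ with $\tau=0$ and $K^{1+\varepsilon}<P<K^{2-\varepsilon}$. They prove that there are no spurious maxima where the criterion exceeds its mean by a fixed factor, and leave the rest of the sphere open. Qu et al. [14] exclude spurious maxima everywhere for incoherent tight frames with $P/K$ below 3, and their simulations suggest a range nearly quadratic in $K$. Theorem 5 shows that the restriction in [8] cannot be removed, and that for Gaussian mixing no global result like that of [14] holds beyond the linear range. Wu and Zhou [20] prove that power iteration is slow in the over-complete model, which is a statement about one algorithm rather than about maxima.

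Our method borrows from the theory of spherical spin glasses. The mean number of their maxima is computed in [2], and the second moment by Subag [17]. Fixing the radial derivative rather than the energy is proposed by Belius and Schmidt [3]; Lemma 8 is an inequality of that kind, proved here in full. These works deal with Gaussian fields, which $J_r$ is not. For non Gaussian landscapes similar to (1), mean counts and replica predictions are given in [12], but a large mean does not imply existence. The specific difficulty here is that all $P$ entries of $\mathbf z$ must be kept small simultaneously. We also use weighted second moments, as in [1], and their amplification by concentration of measure, as in [7].

## 2. STATISTICAL TOOLS

### 2.1. Gaussian inequalities

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma$ for a standard normal variable. Four known facts are needed.

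**G1** (Gordon [9]). Let $X_{ij}$, $Y_{ij}$ be centered Gaussian arrays such that $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$, with equality when $i=l$. Then, for all thresholds $t_{ij}$,
$$\mathbb P(\forall i\,\exists j:X_{ij}\ge t_{ij})\ge\mathbb P(\forall i\,\exists j:Y_{ij}\ge t_{ij}).$$

**G2** (Chevet's inequality and Gaussian concentration [9] [11]). Let $\mathbf H$ be standard Gaussian and $K\le P\le K^2$. Except with probability $2e^{-K/2}$, one has $\|\mathbf H\|\le3\sqrt P$, and $\|\mathbf H^\top\mathbf e\|_4\le4\sqrt K$ for all unit $\mathbf e$.

**G3** [11]. A standard Gaussian vector lies at distance at least $t$ from a set of Gaussian measure $p$ with probability at most $e^{-t^2/4}/p$.

**G4** (Carbery and Wright [4]). A polynomial $f$ of degree $d$ in Gaussian variables, with $\mathbb Ef^2=1$, satisfies $\mathbb P(|f|\le t)\le Cd\,t^{1/d}$.

The next lemma has a sharp leading constant, which matters in the sequel. A similar use of G1 appears in [13].

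**Lemma 1.** *Let $\mathbf G$ be standard Gaussian of size $P\times(K-1)$, and $\mathbf M\ne0$ be diagonal. With probability tending to one as $K\to\infty$, uniformly in $P$ and $\mathbf M$,*
$$\lambda_{\max}(\mathbf G^\top\mathbf M\mathbf G)\le \operatorname{tr}\mathbf M+(2\sqrt K+5K^{1/4})\|\mathbf M\|_F+2K\|\mathbf M\|.$$

*Proof.* Let $\mathcal C$ be the set of $\mathbf x$ for which $\mathbf x^\top\mathbf M\mathbf x$ is at least the right side. For unit $\mathbf v$ and $\mathbf e$, compare $\mathbf e^\top\mathbf G\mathbf v+\gamma$ with $\boldsymbol\xi^\top\mathbf e+\boldsymbol\chi^\top\mathbf v$, where $\mathbf G,\gamma,\boldsymbol\xi,\boldsymbol\chi$ are independent standard Gaussian. The covariances differ by $(1-\mathbf v^\top\tilde{\mathbf v})(1-\mathbf e^\top\tilde{\mathbf e})\ge0$. Apply G1, through finite approximations, with $i=(\mathbf v,\mathbf x)$, $\mathbf x\in\mathcal C$, $j=\mathbf e$, and thresholds $\mathbf e^\top\mathbf x+K^{1/4}$:
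$$\mathbb P\Big(\min_{|\mathbf v|=1}\operatorname{dist}(\mathbf G\mathbf v,\mathcal C)+\gamma\ge K^{1/4}\Big)\ge\mathbb P\big(\operatorname{dist}(\boldsymbol\xi,\mathcal C)\ge|\boldsymbol\chi|+K^{1/4}\big).$$
With probability tending to one,
$$|\boldsymbol\chi|\le\sqrt K+K^{1/4},\quad \boldsymbol\xi^\top\mathbf M\boldsymbol\xi\le\operatorname{tr}\mathbf M+K^{1/4}\|\mathbf M\|_F,\quad|\mathbf M\boldsymbol\xi|\le\|\mathbf M\|_F+K^{1/4}\|\mathbf M\|.$$
Expanding the quadratic form then shows that the ball of radius $\sqrt K+2K^{1/4}$ around $\boldsymbol\xi$ misses $\mathcal C$. Since also $\mathbb P(\gamma<K^{1/4})\to1$, the lemma follows. $\square$

### 2.2. Cumulants

Call $F$ *smooth* if it has eight continuous derivatives, all of polynomial growth. Its fourth Hermite coefficient is, up to normalization, $\beta_F=\mathbb EF^{(4)}(\gamma)$.

**Lemma 2.** *Let the sources be i.i.d. and symmetric, with unit variance and finite moments. Let $\bar x=f_0\gamma+\sum_{p\ge1}f_ps_p$, with $\gamma$ independent of the sources and $\sum_{p\ge0}f_p^2=1$. For smooth $F$,*
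$$\Big|\mathbb EF(\bar x)-\mathbb EF(\gamma)-\frac{\kappa_4\beta_F}{24}\sum_{p\ge1}f_p^4\Big|\le C\sum_{p\ge1}f_p^6,$$
*where $C$ depends only on $F$ and the source distribution.*

*Proof.* Following Lindeberg, replace the sources by Gaussian variables one at a time. Let $x_p$ be the sum of the other terms at step $p$; its moments are uniformly bounded. By Taylor's formula at order five, step $p$ contributes $\kappa_4f_p^4\,\mathbb EF^{(4)}(x_p)/24+O(f_p^6)$. The same replacement at order three, applied to $F^{(4)}$, gives $\mathbb EF^{(4)}(x_p)=\beta_F+O(f_p^2+\sum_{j\ge1} f_j^4)$. Finally, $(\sum_{j\ge1} f_j^4)^2\le\sum_{j\ge1} f_j^6$ by the Cauchy–Schwarz inequality. $\square$

## 3. EXTRACTING AND SPURIOUS FILTERS

### 3.1. Assumptions and taxonomy

**Hypothesis H1.** *The entries of $\mathbf H$ are independent standard real Gaussian variables.*

**Hypothesis H2.** *The sources are i.i.d. and symmetric, with unit variance, finite moments of all orders, and $\kappa_4\ne0$.*

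Probabilities in the statements below refer to the draw of $\mathbf H$. The criteria themselves are exact, so no estimation error is involved. Statements about $J_r$ need H1 only.

**Definition 3.** *Let $|\mathbf w|=1$ and $\varrho=\alpha^{-1/10}K^{-1/2}$. The disc $\{\mathbf w+\mathbf v:\ \mathbf v\perp\mathbf w,\ |\mathbf v|\le\varrho\}$ is a* trap *for $J_r$ if*

- **T1.** *$S\le20\log\alpha/P$ and $|\mathbf z|^2\le2D$ throughout the disc;*
- **T2.** *$J_r(\mathbf w+\mathbf v)\le J_r(\mathbf w)-\alpha^{1/4}P^{-r/2}$ whenever $|\mathbf v|=\varrho$.*

By T2, the maximum of $J_r$ over a trap is attained inside it. By scale invariance, it is a local maximum of $J_r$ in $\mathbb R^K$. By T1, it is spurious.

### 3.2. Mixtures with few extra sources

For $r=4$, the following is essentially a result of [14]. We include a proof because it locates the transition.

**Proposition 4.** *Assume H1, $\sigma=0$, and $K\le P\le(r-1-\varepsilon)K$ with $\varepsilon>0$ fixed. With probability tending to one as $K\to\infty$, the global response of every local maximum of $J_r$ makes a uniformly vanishing angle with that of a Wiener filter, up to sign.*

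*Proof.* Let $\boldsymbol\Pi$ be the projector on the range of $\mathbf H^\top$. The Wiener responses are the vectors $\boldsymbol\Pi\mathbf e_p$. By concentration on the sphere, we may assume that all entries of $\boldsymbol\Pi-\alpha^{-1}\mathbf I$ are uniformly $o(1)$. At a local maximum with value $J$, the vector $\mathbf f=\mathbf z/|\mathbf z|$ satisfies
$$\boldsymbol\Pi\mathbf f^{r-1}=J\mathbf f,\qquad (r-1)\sum_pf_p^{r-2}v_p^2\le J|\mathbf v|^2\quad\text{for }\mathbf v=\boldsymbol\Pi\mathbf v\perp\mathbf f, \tag{2}$$
where powers are entrywise.

Let $|f_1|$ be the largest entry, so that $f_1^r\le J\le f_1^{r-2}$. The choice $\mathbf v=\boldsymbol\Pi\mathbf e_1-f_1\mathbf f$ gives $f_1^2\ge\Pi_{11}-1/(r-1)$. Hence $|f_1|$ and $J$ are bounded away from zero.

Since $\|\mathbf f^{r-1}\|_1\le1$, the equation in (2) yields $f_p(f_p^{r-2}/\alpha-J)=o(1)$. Each entry is thus either $o(1)$, or such that $f_p^{r-2}=\alpha J+o(1)$. If two entries $f_1,f_2$ were of the second kind, a vector $\mathbf v\perp\mathbf f$ in the span of $\boldsymbol\Pi\mathbf e_1,\boldsymbol\Pi\mathbf e_2$ would give $(r-1)J\le J+o(1)$, which is false. So $|\mathbf f^{r-1}-f_1^{r-1}\mathbf e_1|=o(1)$, and (2) aligns $\mathbf f$ with $\boldsymbol\Pi\mathbf e_1$. $\square$

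## 4. CONTRASTS

### 4.1. Main result

Let $\mu_r=\mathbb E\gamma^r$, and define
$$g_0(z)=z^{r-1}-\mu_r\tau z,\qquad a=\mathbb Eg_0(\gamma)^2,\qquad b=\mathbb Eg_0'(\gamma)^2,\qquad \Theta=\frac12\log\frac ba-\frac{b-a}{b+a}.$$
For standard normal $z,\tilde z$ with correlation $\rho$, let $A(\rho)=\mathbb Eg_0(z)g_0(\tilde z)$. The Hermite expansion shows that $A$ is an odd polynomial of degree $r-1$ with nonnegative coefficients, and that $a=A(1)$, $b=A'(1)$. Hence $b>a$ and $\Theta>0$ for all $\tau\in[0,1]$.

**Theorem 5.** *Let $r\ge4$ be even and $\eta>0$. There is a constant $C=C(r,\eta)$ with the following property. Assume H1, $CK\le P\le K^2$ and $\tau\in[0,1]$. Then, with probability at least $1-\exp(-K^{1/6})$, the contrast $J_r$ has at least $e^{(\Theta-\eta)K}$ traps, pairwise disjoint up to scale. In particular, it has that many local maxima at which $S\le20\log(P/K)/P$.*

**Corollary 6.** *Assume H1 and H2, with any $\sigma\ge0$. Let $F$ be smooth with $\beta_F\ne0$, and let $\bar x$ be the standardized output. The conclusion of Theorem 5 on local maxima, with $r=4$, also holds for*
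$$\Upsilon_F(\mathbf w)=|\mathbb EF(\bar x)-\mathbb EF(\gamma)|.$$
*The constant $C$ then depends on $\eta$, $F$ and the source distribution.*

*Proof.* The coefficients of $\bar x$ are $f_p=z_p\sqrt{\tau/D}$, so $\sum_{p\ge1} f_p^4=\tau^2J_4$. In a trap, T1 gives $\sum_{p\ge1} f_p^6\le(2\tau S)^2$. By Lemma 2,
$$\Upsilon_F=\frac{|\kappa_4\beta_F|\tau^2}{24}\Big(J_4+O(P^{-2}\log^2\alpha)\Big)$$
there. For large $\alpha$, the depth in T2 exceeds twice the error term. So $\Upsilon_F$ has a local maximum inside each trap. $\square$

The proof of the theorem has two parts. We first find many approximate maxima, called seeds, with a probability that is only polynomially small. We then show that half of them withstand any small change of $\mathbf H$, which brings the probability close to one.

From now on $\alpha\le K$, and we may assume $\eta<\min_\tau\Theta$. Constants depend only on $r$ and $\eta$, and $C$ may change from line to line. The symbol $o(1)$ refers to $\alpha\to\infty$, uniformly in $K\ge\alpha$ and in all other variables. All claims are made for $\alpha$ larger than a constant.

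### 4.2. Construction of seeds

Let $\delta>0$ be a small constant, fixed by Lemma 8 below. Put
$$\ell(z)=zg_0(z)-g_0'(z),\qquad R=2\sqrt b+2\delta,\qquad t=\frac R{a+b},\qquad B=4\sqrt{\log\alpha}.$$
Then $\mathbb E\ell(\gamma)=0$ and $\mathbb E\ell(\gamma)^2=a+b$. Let $\nu$ be the probability distribution with density
$$M_1^{-1}\exp\big(t\,\ell(z)/\sqrt\alpha\big)\,1_{|z|\le B}$$
with respect to the standard normal one. Let $L(\mathbf z)$ be the corresponding density of $\nu^{\otimes P}$. The tilt will make the criterion locally concave, and the cutoff keeps every source small.

The exponent is $o(1)$ on $[-B,B]$. Hence $M_1=1+O(1/\alpha)$ and, for any fixed polynomial $f$,
$$\mathbb E_\nu f=\mathbb Ef(\gamma)+t\,\alpha^{-1/2}\,\mathbb E[f\ell](\gamma)+O(1/\alpha).$$

Consider the vectors $\mathbf z\in[-B,B]^P$ whose empirical even moments, up to order $2r$, are within $K^{1/4}P^{-1/2}=o(\alpha^{-1/2})$ of those of $\nu$. By Chebyshev's inequality, they have $\nu^{\otimes P}$-measure at least $1/2$. For $|\mathbf w|=1$, the ratio $N/D$ is a function of $\mathbf z$, equal to $\mu_r+O(\alpha^{-1/2})$ on these vectors. By the pigeonhole principle, there is a deterministic $\lambda=\mu_r+O(\alpha^{-1/2})$ such that the subset $\mathcal S$ on which $|N/D-\lambda|\le1/P$ satisfies
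$$\nu^{\otimes P}(\mathcal S)\ge1/(2P).$$
On $\mathcal S$ we have
$$\sum_p\ell(z_p)=(R+o(1))\sqrt{PK},\qquad|\mathbf z|^2=P+O(\sqrt{PK}). \tag{3}$$

Let $g(z)=z^{r-1}-\lambda\tau z$, and let $\mathbf g$ be the vector with entries $g(z_p)$. Denote by $\mathbf u$ the projection of $\mathbf H\mathbf g$ on $\mathbf w^\perp$. It is the gradient of $N/r-\lambda D/2$ along $\mathbf w^\perp$. A unit vector $\mathbf w$ is a *seed* if $\mathbf z\in\mathcal S$, $|\mathbf u|\le2\sqrt K$, and
$$\sum_pg'(z_p)(\mathbf H^\top\mathbf e)_p^2-\lambda(1-\tau)P\le-\delta\sqrt{PK}\quad\text{for all unit }\mathbf e\perp\mathbf w. \tag{4}$$
The left side of (4) is the second derivative of the same function along $\mathbf e$. Define the weights
$$W_0(\mathbf w)=L(\mathbf z)\,1_{\mathcal S}(\mathbf z)\,(1+|\mathbf g|^2)^{(K-1)/2}e^{-|\mathbf u|^2/2},\qquad W=W_0\,1_{\mathbf w\text{ is a seed}}.$$

**Lemma 7.** *For every unit $\mathbf w$, $\mathbb EW(\mathbf w)\ge1/(4P)$.*

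*Proof.* Condition on $\mathbf z\in\mathcal S$. The restriction $\mathbf G$ of $\mathbf H^\top$ to $\mathbf w^\perp$ is standard Gaussian, and $\mathbf u=\mathbf G^\top\mathbf g$. The factor $(1+|\mathbf g|^2)^{(K-1)/2}e^{-|\mathbf u|^2/2}$ is therefore a probability density. Under it, $\mathbf G$ is distributed as
$$\mathbf G_0-\big(1-(1+|\mathbf g|^2)^{-1/2}\big)\,\mathbf d\mathbf d^\top\mathbf G_0,\qquad\mathbf d=\mathbf g/|\mathbf g|,$$
with $\mathbf G_0$ standard Gaussian. It suffices to show that $\mathbf w$ is then a seed with probability at least $1/2$.

Let $\mathbf M=\operatorname{diag}(g'(z_p))$, so that $\|\mathbf M\|\le CB^r$ and $\|\mathbf M\|_F^2=(b+o(1))P$. With probability $1-o(1)$, both $|\mathbf G_0^\top\mathbf d|\le2\sqrt K$ and $|\mathbf G_0^\top\mathbf M\mathbf d|\le2\sqrt K\|\mathbf M\|$. In that case $|\mathbf u|\le2\sqrt K$, and
$$\|\mathbf G^\top\mathbf M\mathbf G-\mathbf G_0^\top\mathbf M\mathbf G_0\|\le12K\|\mathbf M\|=o(\sqrt{PK}).$$
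Next, by (3) and the definition of $\mathcal S$,
$$\operatorname{tr}\mathbf M-\lambda(1-\tau)P=(N-\lambda D)-\sum_p\ell(z_p)+(\lambda-\mu_r)\tau(|\mathbf z|^2-P)=-(R+o(1))\sqrt{PK}.$$
By Lemma 1, with probability $1-o(1)$ the left side of (4) is at most $(2\sqrt b-R+o(1))\sqrt{PK}$ for all $\mathbf e$. Since $2\sqrt b-R=-2\delta$, (4) holds. $\square$

### 4.3. Pairs of seeds

For two unit vectors $\mathbf w,\tilde{\mathbf w}$, define
$$\rho=\mathbf w^\top\tilde{\mathbf w},\qquad\varsigma=\sqrt{1-\rho^2},\qquad\hat\rho=\frac{\mathbf g^\top\tilde{\mathbf g}}{\sqrt{(1+|\mathbf g|^2)(1+|\tilde{\mathbf g}|^2)}}.$$
As $W_0$ is even, it is enough to consider $0\le\rho<1$. With $\epsilon=1/P$, and $A,A'$ evaluated at $\rho$, put
$$m=A+\rho A',\qquad V=a-\rho A+\varsigma^2A',\qquad Y=\rho m-\frac{\varsigma^2m^2}{V+\epsilon}=\frac{m\,(\rho(a+\epsilon)-A)}{V+\epsilon},$$
$$q=\frac A{a+\epsilon},\qquad X=\frac{1-q^2}{\varsigma^2},\qquad\Lambda(\rho)=-\frac12\log X+\frac{R^2}{a+b}-\frac{R^2}{a+b+Y}.$$
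Since $0\le A\le a\rho$, we have
$$V\ge a\varsigma^2,\qquad0\le Y\le C\rho^2. \tag{5}$$

The next two lemmas are proved in the appendix.

**Lemma 8.** *There are $\delta,c_0>0$ and $\rho_1\in(0,1)$, depending only on $r$ and $\eta$, such that for large $P$, $\Lambda(\rho)\le-c_0\rho^2$ on $[0,1)$ and $\Lambda(\rho)\le-\Theta+\eta/4$ on $[\rho_1,1)$.*

Fix $c=\min(c_0,\eta/4,1)/20$.

**Lemma 9.** *For $0\le\rho<1$,*
$$\mathbb E\big[W_0(\mathbf w)W_0(\tilde{\mathbf w})\,e^{cK\hat\rho^2}\big]\le CP\,\varsigma^{-K}\exp\big(K\Lambda(\rho)+19cK\rho^2\big).$$

### 4.4. Proof of Theorem 5

**Stage 1: Many seeds, with polynomial probability.** Let
$$\psi=c(\rho^2+\hat\rho^2)+(\Theta-\eta/2)\,1_{|\rho|\ge\rho_1}.$$
With integrals taken against the uniform probability on the sphere, put
$$Z=\int W,\qquad Z_2=\iint W(\mathbf w)W(\tilde{\mathbf w})e^{K\psi}\ \ge Z^2.$$
The density of $\rho$ is at most $C\sqrt K\varsigma^{K-3}$. By Lemmas 8 and 9, the pairs with $\varsigma\ge P^{-4}$ contribute at most $P^C$ to $\mathbb EZ_2$. The other pairs contribute at most one, because (3) gives the pointwise bound $W_0\le P^K$. Thus $\mathbb EZ_2\le P^C$, while $\mathbb EZ\ge1/(4P)$.

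The Paley–Zygmund inequality yields $\mathbb P(Z\ge1/(8P))\ge P^{-C}$. Apply Markov's inequality to $Z_2$ with a larger power of $P$, and use G2. We obtain a set $\mathcal H$ of matrices, of Gaussian measure at least $P^{-C}$, with the following property. Each $\mathbf H_0\in\mathcal H$ satisfies the bounds of G2, and its seeds carry a probability measure $\pi$, of density $W/Z$, such that
$$\iint e^{K\psi}\,d\pi\,d\pi\le P^C. \tag{6}$$

**Stage 2: A small perturbation hardly affects half of the seeds.** By G3, with probability at least $1-P^Ce^{-K^{1/5}/4}\ge1-e^{-K^{1/6}}$, we can write
$$\mathbf H=\mathbf H_0+\boldsymbol\Delta,\qquad\mathbf H_0\in\mathcal H,\qquad\|\boldsymbol\Delta\|_F\le K^{1/10}.$$
The rest of the proof is deterministic. The vectors $\mathbf z,\mathbf g,\mathbf u$ of a seed now refer to $\mathbf H_0$, whereas $N,D,J_r$ refer to $\mathbf H$.

By (6) and Jensen's inequality, $\iint(\rho^2+\hat\rho^2)\,d\pi\,d\pi\le C\log K/K$. Since $\|\int\mathbf w\mathbf w^\top d\pi\|_F^2=\iint\rho^2\,d\pi\,d\pi$, we get
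$$\int|\boldsymbol\Delta^\top\mathbf w|^2d\pi\le CK^{-3/10}\sqrt{\log K}.$$
Using $\hat\rho$ instead of $\rho$, the same bound holds for $\int|\boldsymbol\Delta\mathbf g|^2/(1+|\mathbf g|^2)\,d\pi$. By Markov's inequality and $\alpha\le K$, there is a set $\mathcal W$ of seeds, with $\pi(\mathcal W)\ge1/2$, on which
$$|\boldsymbol\Delta^\top\mathbf w|\le\alpha^{-1/8},\qquad|\boldsymbol\Delta\mathbf g|\le C\alpha^{-1/8}\sqrt P. \tag{7}$$

**Stage 3: Each $\mathbf w\in\mathcal W$ is the center of a trap.** We have $\|\mathbf H\|\le4\sqrt P$, and $\|\mathbf H^\top\mathbf e\|_4\le5\sqrt K$ for unit $\mathbf e$. For $\mathbf v\perp\mathbf w$ with $|\mathbf v|\le\varrho$, the response $\mathbf z^v=\mathbf H^\top(\mathbf w+\mathbf v)$ therefore satisfies
$$\|\mathbf z^v-\mathbf z\|_\infty\le1,\qquad|\mathbf z^v-\mathbf z|\le5\alpha^{2/5}.$$
Since $\alpha\le\sqrt P$, it follows that, throughout the disc,
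$$|\mathbf z^v|^2=(1+o(1))P,\qquad D=(1+o(1))P,\qquad N=(\mu_r+o(1))P. \tag{8}$$
Together with $\|\mathbf z^v\|_\infty\le B+1$, this proves T1.

Let $\lambda_1=N(\mathbf w)/D(\mathbf w)$ and $\Phi=N/r-\lambda_1D/2$. By (7), $|\lambda_1-\lambda|\le CB^r\alpha^{-1/8}P^{-1/2}$. Hence the vector with entries $(z_p^0)^{r-1}-\lambda_1\tau z_p^0$ is within $CB^r\alpha^{-1/8}$ of $\mathbf g$. The gradient of $\Phi$ at $\mathbf w$ along $\mathbf w^\perp$ thus has norm at most
$$|\mathbf u|+|\boldsymbol\Delta\mathbf g|+CB^r\alpha^{-1/8}\|\mathbf H\|\le CB^r\alpha^{-1/8}\sqrt P.$$

The second derivative of $\Phi$ at $\mathbf w+\mathbf v$ along a unit $\mathbf e\perp\mathbf w$ is obtained from the left side of (4) by three replacements:

- replacing $\mathbf H_0$ by $\mathbf H$ changes it by at most $CB^r\sqrt P\,K^{1/10}$;
- replacing $\lambda$ by $\lambda_1$ changes it by at most $CB^r\sqrt P$;
- replacing $\mathbf z$ by $\mathbf z^v$ changes it by at most $CB^r|\mathbf z^v-\mathbf z|\,\|\mathbf H^\top\mathbf e\|_4^2\le CB^r\alpha^{-1/10}\sqrt{PK}$.

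All three changes are $o(\sqrt{PK})$, so this derivative is at most $-\delta\sqrt{PK}/2$ on the whole disc. For $|\mathbf v|=\varrho$, Taylor's formula gives
$$\Phi(\mathbf w+\mathbf v)-\Phi(\mathbf w)\le CB^r\alpha^{11/40}-\frac\delta4\alpha^{3/10}\le-\frac\delta8\alpha^{3/10}.$$
Write $N,D$ for the values at $\mathbf w$, and $N_v,D_v$ for those at $\mathbf w+\mathbf v$. By the choice of $\lambda_1$ and Bernoulli's inequality,
$$N_v+\frac{r\delta}8\alpha^{3/10}\le N\Big[1+\frac r2\Big(\frac{D_v}D-1\Big)\Big]\le N\Big(\frac{D_v}D\Big)^{r/2}.$$
Dividing by $D_v^{r/2}$ and using (8) proves T2.

**Stage 4: Counting.** Choose in $\mathcal W$ a maximal family of seeds whose lines make pairwise angles of at least $\frac12\arccos\rho_1$, and let $n$ be its size. Their traps are disjoint up to scale, since $\varrho=o(1)$. Assign each point of $\mathcal W$ to a nearest line. This partitions $\mathcal W$ into cells $\mathcal W_j$, within which $|\rho|\ge\rho_1$. By the Cauchy–Schwarz inequality and (6),
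$$\frac14\le n\sum_j\pi(\mathcal W_j)^2\le nP^Ce^{-(\Theta-\eta/2)K}.$$
Since $P\le K^2$ and $K\ge\alpha$ is large, $n\ge e^{(\Theta-\eta)K}$. $\square$

### 4.5. Examples

All examples assume H1 and $CK\le P\le K^2$.

- **Kurtosis.** For $r=4$, $a=6+9(1-\tau)^2$ and $b=a+12$. Without noise, $\Theta=(\log3-1)/2\approx0.049$. This is also the exponent of the mean number of maxima of the pure 4-spin model [2].

- **Tensor decomposition.** For $r=4$ and $\tau=0$, $\Theta=\frac12\log\frac95-\frac27\approx0.008$. So the objective of [8] has exponentially many spurious maxima throughout the range studied there, for large $K$. By (8), their values are $1+o(1)$ times its mean, in agreement with [8].

- **Constant modulus.** After optimizing the gain, $\mathbb E(1-x^2)^2$ equals $1-1/(3+\kappa_4\tau^2J_4)$. For zero-mean sources with common kurtosis $\kappa_4<0$, each trap thus yields a spurious local minimum. For BPSK sources, this is also the discrete-alphabet criterion of [5].

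- **FastICA criteria [10].** Under H2, Corollary 6 applies to $F=\log\cosh$. Indeed $\beta_F=\mathbb E[(\gamma^2-1)/\cosh^2\gamma]<0$, being the covariance of an increasing and a decreasing function of $|\gamma|$. It also applies to $F(x)=e^{-x^2/2}$, for which $\beta_F=3/(4\sqrt2)$.

## 5. NUMERICAL ALGORITHMS

A continuous ascent started at the center of a trap never leaves it, up to scale. In the range of Theorem 5, local optimality is therefore no evidence that a source has been extracted, even with infinitely many samples.

The maxima built here can nevertheless be recognized by their value. In the noiseless case, (8) gives $J_4=(3+o(1))/P$ at them, whereas a Wiener filter has $J_4\ge S^2\approx K^2/P^2$. These values are well separated when $P\ll K^2$.

Theorem 5 does not estimate the total volume of the basins of attraction. It does not assert that a randomly started ascent fails, nor that a global line search [5] [21] cannot escape. It does show that a convergence proof in this range cannot rest on the absence of spurious maxima.

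## 6. CONCLUDING REMARKS

For real static mixtures with an i.i.d. Gaussian matrix and no noise, even-order cumulant contrasts lose their freedom from spurious maxima when the number of sources is of the order of the number of sensors. With high probability, they have none for $1\le P/K\le r-1-\varepsilon$, and exponentially many for $C\le P/K\le K$. The second statement holds at every level of white Gaussian noise.

We have not made $C$ explicit, and we have not proved that the transition occurs at a single critical ratio. Odd orders, complex mixtures and convolutive mixtures are not covered.

## APPENDIX

### Proof of Lemma 8

By (5), passing from $\delta=0$ to a small $\delta$ changes $\Lambda$ by at most $C\delta\rho^2$. It is thus enough to treat $R^2=4b$, with $\eta/8$ in place of $\eta/4$. Dividing $A$, $\epsilon$ and $R^2$ by $a$, we may assume $a=1$. Then
$$\Lambda=-\tfrac12\log X+\mathcal E(b,Y),\qquad\mathcal E(b,Y)=\frac{4bY}{(1+b)(1+b+Y)}.$$

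**Stage 1: $\rho$ close to 1.** Put $X_0=b+2\epsilon/\varsigma^2\ge b$, and let $\rho\to1$ and $\epsilon\to0$. Then $X/X_0\to1$, $m\to1+b$ and $V/\varsigma^2\to(1+3b)/2$. Hence, uniformly in $X_0$ and $\tau$, the difference between $Y$ and $(1+b)(X_0-1)/(1+2b+X_0)$ tends to zero. So does the difference between $\Lambda$ and
$$-\frac12\log X_0+\frac{2b(X_0-1)}{(1+b)(X_0+b)}.$$
This expression equals $-\Theta$ at $X_0=b$, and its derivative $-1/(2X_0)+2b/(X_0+b)^2$ is nonpositive. This provides $\rho_1$ and the second inequality, which also implies the first on $[\rho_1,1)$.

**Stage 2: $0<\rho<1$ and $\epsilon=0$.** Here $0<q=A(\rho)<\rho$, so $X>1$. The polynomial $A$ maps the unit disc into itself. The Schwarz–Pick inequality therefore gives $A'\le X$.

Let $k=(1+\rho)/(1+q)>1$, and
$$b_0=k^2X=\frac{(1-q)(1+\rho)}{(1+q)(1-\rho)}.$$
The inequality $A'\le X$ says that $b_0$ is nondecreasing in $\rho$. Its limit at 1 is $b$, so $b\ge b_0$ (this is Julia's lemma).

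Put $d=(1-\rho q)/\varsigma^2=(1+b_0)/(2k)$, so that $d^2\ge X$. Direct substitution gives $1+Y=(X+dA')/(d+A')$, which is nondecreasing in $A'$. Consequently,
$$Y\le Y_0=\frac{(X-1)d}{X+d}.$$
The function $\mathcal E$ increases with $Y$, and decreases with $b$ when $b^2\ge1+Y$. As $b_0^2\ge X\ge1+Y_0$, we have $\mathcal E(b,Y)\le\mathcal E(b_0,Y_0)$. Moreover,
$$\frac{X-1}{\mathcal E(b_0,Y_0)}=\frac{(1+k^2X)(1+k)^2}{4k^2}\ge\frac1k+kX\ge1+X.$$
It follows that $\Lambda\le-\frac12\log X+\frac{X-1}{X+1}<0$.

**Stage 3: $\rho$ close to 0.** Let $a_1=A'(0)\in[0,1)$. For $\epsilon=0$,
$$\lim_{\rho\to0}\frac{\Lambda}{\rho^2}=-\frac{1-a_1^2}2+\frac{4b}{(1+b)^2}\,\frac{2a_1(1-a_1)}{1+a_1}\le-\frac{(1-a_1)^3}{2(1+a_1)}<0.$$
The function $\Lambda$ is smooth, even in $\rho$, and zero at $\rho=0$. So $\Lambda/\rho^2$ is jointly continuous in $(\rho,\tau,\epsilon)$ for $0\le\rho\le\rho_1$. It is negative when $\epsilon=0$. By compactness, it stays below a negative constant for small $\epsilon$. $\square$

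### Proof of Lemma 9

Denote the expectation by $I$. The pairs $(z_p,\tilde z_p)$ are i.i.d. copies of a standard normal pair $(z,\tilde z)$ with correlation $\rho$. Put
$$v=(\tilde z-\rho z)/\varsigma,\qquad\tilde v=(z-\rho\tilde z)/\varsigma,\qquad\zeta=(z-\tilde z)/\varsigma.$$
Note that $\zeta$ is normal with variance at most 2.

**Stage 1: Reduction to a product measure.** The components of $\mathbf u$ and $\tilde{\mathbf u}$ in the plane of $\mathbf w,\tilde{\mathbf w}$ are $T=\sum_pg(z_p)v_p$ and $\tilde T=\sum_pg(\tilde z_p)\tilde v_p$. Given $\mathbf z,\tilde{\mathbf z}$, the other $K-2$ pairs of components are independent and centered Gaussian, with covariance the Gram matrix of $\mathbf g,\tilde{\mathbf g}$. Integrating them out gives
$$I\le CP\;\mathbb E\big[L(\mathbf z)L(\tilde{\mathbf z})\,e^{-(T^2+\tilde T^2)/2}\,\Gamma\big],\qquad\Gamma=1_{\mathcal S}(\mathbf z)1_{\mathcal S}(\tilde{\mathbf z})\,(1-\hat\rho^2)^{-K/2}e^{cK\hat\rho^2}.$$
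Set
$$t_1=\frac R{a+b+Y},\qquad t_2=-\frac{t_1\varsigma m}{V+\epsilon},\qquad U=\frac{t_1[\ell(z)+\ell(\tilde z)]+t_2[g(z)v+g(\tilde z)\tilde v]}{\sqrt\alpha}.$$
By (5), $|t-t_1|\le C\rho^2$ and $|t_2|\le C/\varsigma$. Let $M_2=\mathbb E[e^U1_{|z|,|\tilde z|\le B}]$. Write $\mathbb P_*$ and $\mathbb E_*$ when the pairs are i.i.d. with density $e^U1_{|z|,|\tilde z|\le B}/M_2$ relative to their Gaussian distribution.

Use (3), and the inequality $e^{-T^2/2}\le e^{\theta T+\theta^2/2}$ with $\theta=t_2/\sqrt\alpha$. We obtain
$$I\le CP\exp\Big\{K\Big[2R(t-t_1)+\epsilon t_2^2+\alpha\log\frac{M_2}{M_1^2}+o(1)\rho^2\Big]\Big\}\,\mathbb E_*\Gamma. \tag{9}$$

**Stage 2: The normalizing constant.** We have
$$\frac{g(z)v+g(\tilde z)\tilde v}{\varsigma}=\frac{zg(z)+\tilde zg(\tilde z)}{1+\rho}-\frac{g(z)-g(\tilde z)}{z-\tilde z}\,\zeta^2.$$
So $\sqrt\alpha\,U$ is a polynomial in $(z,\tilde z,\zeta)$ with bounded coefficients, even near $\rho=1$. On the square $|z|,|\tilde z|\le B$, we have $|U|\le o(1)(1+\zeta^2)$. The complement of the square has probability $O(\alpha^{-8})$. Since $\mathbb EU=0$, Taylor's formula gives $M_2=1+\frac12\mathbb EU^2+o(1/\alpha)$. Likewise, the density of one pair under $\mathbb P_*$ is within $o(1)$ of 1 in mean square.

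Replacing $g$ by $g_0$ changes $\alpha\mathbb EU^2$ by $o(1)$. The Hermite expansion and Gaussian integration by parts yield
$$\mathbb E\,\ell(z)\ell(\tilde z)=\rho m,\qquad\mathbb E\,\ell(z)g_0(z)v=0,\qquad\mathbb E\,\ell(\tilde z)g_0(z)v=\varsigma m,$$
$$\mathbb E\,g_0(z)^2v^2=a,\qquad\mathbb E\,g_0(z)v\,g_0(\tilde z)\tilde v=V-a.$$
Therefore
$$\alpha\log M_2=t_1^2(a+b+\rho m)+2t_1t_2\varsigma m+t_2^2V+e(\rho),\qquad e(\rho)=o(1). \tag{10}$$

A finer estimate is needed near $\rho=0$. Let $\rho$ range over a small fixed complex disc centered at 0. There, the bivariate normal density is holomorphic in $\rho$ and bounded in modulus by $Ce^{-(z^2+\tilde z^2)/4}$. The coefficients of $\sqrt\alpha\,U$, as a polynomial in $(z,\tilde z)$, are holomorphic and bounded. The moment identities persist by analytic continuation, and the cutoff error is $O(\alpha^{-2})$. Hence (10) holds on this disc, with $e$ holomorphic.

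The symmetry $(\rho,\tilde z)\to(-\rho,-\tilde z)$ shows that $e$ is even. Cauchy's estimates then give $e(\rho)-e(0)=o(1)\rho^2$ near zero, and by (10) this holds on all of $[0,1)$. At $\rho=0$ we have $t_1=t$, $t_2=0$ and $M_2=M_1^2$. Substituting the values of $t_1,t_2$, the bracket in (9) becomes
$$\frac{R^2}{a+b}-\frac{R^2}{a+b+Y}+o(1)\rho^2. \tag{11}$$

**Stage 3: Typical values of $\hat\rho$.** Let $\mathbf x_p=(g(z_p),g(\tilde z_p))^\top$, $\mathbf C=\mathbb E_*\mathbf x_p\mathbf x_p^\top$ and $\hat{\mathbf C}=P^{-1}\sum_p\mathbf x_p\mathbf x_p^\top$. Then $\hat\rho$ is the correlation coefficient of $\hat{\mathbf C}+\epsilon\mathbf I$. Let $\rho_*$ be that of $\mathbf C+\epsilon\mathbf I$.

By symmetry, the eigenvalues of $\mathbf C$ are $\frac12\mathbb E_*(g(z)\pm g(\tilde z))^2=(a\pm A)(1+o(1))$. For the smaller one, this uses $a-A\ge a\varsigma^2/2$ and the fact that $(g(z)-g(\tilde z))/\varsigma$ is a polynomial in $(z,\tilde z,\zeta)$ with bounded coefficients. Thus $1-\rho_*^2=(1-q^2)(1+o(1))$. On the complex disc of stage 2, $\rho_*-q$ is holomorphic, odd and $o(1)$, hence $o(1)\rho$. Altogether, on $[0,1)$,
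$$1-\rho_*^2=(1-q^2)\,e^{o(1)\rho^2},\qquad\rho_*^2\le2\rho^2. \tag{12}$$

Define
$$\boldsymbol\Xi=(\mathbf C+\epsilon\mathbf I)^{-1/2}(\hat{\mathbf C}-\mathbf C)(\mathbf C+\epsilon\mathbf I)^{-1/2}.$$
Under $\mathbb P_*$, the whitened vectors $\bar{\mathbf x}_p=\mathbf C^{-1/2}\mathbf x_p$ satisfy $|\bar{\mathbf x}_p|^2\le CB^{2r}(1+\zeta_p^2)$, and $\mathbb E_*e^{\zeta^2/8}\le C$. Bernstein's inequality gives
$$\mathbb P_*(\|\boldsymbol\Xi\|>s)\le Ce^{-\omega Ks^2}\quad(0\le s\le1),\qquad\omega=\alpha/(CB^{4r})\to\infty. \tag{13}$$

Let $\mathbf d_1,\mathbf d_2$ be the normalized columns of $(\mathbf C+\epsilon\mathbf I)^{1/2}$, so that $\mathbf d_1^\top\mathbf d_2=\rho_*$. Then
$$f\stackrel{\rm def}=\log\frac{1-\rho_*^2}{1-\hat\rho^2}=\sum_{j=1}^2\log(1+\mathbf d_j^\top\boldsymbol\Xi\mathbf d_j)-\log\det(\mathbf I+\boldsymbol\Xi).$$
The matrix $\mathbf d_1\mathbf d_1^\top+\mathbf d_2\mathbf d_2^\top-\mathbf I$ has eigenvalues $\pm\rho_*$. When $\|\boldsymbol\Xi\|\le1/2$, we therefore have
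$$f\le2|\rho_*|\|\boldsymbol\Xi\|+2\|\boldsymbol\Xi\|^2,\qquad|\hat\rho|\le2(|\rho_*|+\|\boldsymbol\Xi\|).$$
So $f/2+c\hat\rho^2\le9c\rho_*^2+C\|\boldsymbol\Xi\|^2$. By (12) and (13),
$$\mathbb E_*\big[e^{K(f/2+c\hat\rho^2)}1_{\|\boldsymbol\Xi\|\le1/2}\big]\le Ce^{18cK\rho^2}. \tag{14}$$

**Stage 4: Atypical values of $\hat\rho$.** Let $\xi$ be the least eigenvalue of $P^{-1}\sum_p\bar{\mathbf x}_p\bar{\mathbf x}_p^\top$. For $\mathbf z,\tilde{\mathbf z}\in\mathcal S$, the diagonal of $\hat{\mathbf C}$ is bounded, and so $e^f\le C\max(1,\xi^{-2})$.

Group the indices into $n=\lfloor P/2\rfloor$ pairs. Let $\xi_j$ be the least eigenvalue of the sum of $\bar{\mathbf x}_p\bar{\mathbf x}_p^\top$ over the $j$th pair. By superadditivity and the inequality of means, $\xi\ge\frac13\prod_j\xi_j^{1/n}$. Furthermore,
$$\xi_1\ge\frac{\det(\bar{\mathbf x}_1,\bar{\mathbf x}_2)^2}{|\bar{\mathbf x}_1|^2+|\bar{\mathbf x}_2|^2}.$$
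Under the Gaussian distribution, the determinant is a polynomial of degree at most $2r$ with mean square $2+o(1)$, and the denominator has bounded moments. The density of two pairs under $\mathbb P_*$ is bounded in mean square. By G4 and Hölder's inequality, $\mathbb E_*\xi_1^{-s}\le C$ for some $s=s(r)>0$. For large $\alpha$ we have $2K/n\le s$, and Jensen's inequality gives
$$\mathbb E_*\xi^{-2K}\le9^K\big(\mathbb E_*\xi_1^{-2K/n}\big)^n\le C^K.$$
By the Cauchy–Schwarz inequality and (13), the event $\{\|\boldsymbol\Xi\|>1/2;\ \mathbf z,\tilde{\mathbf z}\in\mathcal S\}$ thus adds at most $C^Ke^{-\omega K/8}\le1$ to (14).

Combining this with (12), we get
$$\mathbb E_*\Gamma\le C(1-q^2)^{-K/2}e^{(18c+o(1))K\rho^2}.$$
Since $1-q^2=\varsigma^2X$, inserting this bound and (11) into (9) proves the lemma. $\square$
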